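# Identifiability and optimal rates for rolled Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wrap a Gaussian tangent vector onto a sphere. Geodesics from the base point meet again at its antipode, and the wrapped density is infinite there. We study what this focusing means for the rolled Gaussian process of Preston, Bharath, López-Custodio and Kume, a model for random curves on a manifold with mean $m$ and covariance $K$. Those authors give $n^{-1/2}$ rates for estimators based on the Fréchet mean, assuming a unique Fréchet mean, bounded curvature, $C^2$ paths, a small mean and a positive expected Hessian. We prove that $m$ and $K$ are identifiable, and uniformly estimable at rate $n^{-1/2}$, on every Hadamard manifold and every symmetric space. The only regularity needed is a Lipschitz mean and continuous paths. On symmetric spaces of compact type, such as spheres and rotation groups, we estimate $m$ at rate $n^{-1}$ pointwise and in $L^2$, and at rate $n^{-1}\log n$ uniformly. On symmetric spaces these rates are optimal, except possibly for the logarithm.

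## 1 Introduction

Trajectories on a sphere, paths of rotations and time-varying covariance matrices are curves on a Riemannian manifold $M$. Preston et al. (2025) proposed a generative model for such data. The mean $m$ of a Euclidean Gaussian process is rolled onto $M$ to give a curve $\gamma$, and the centred process, with covariance $K$, is wrapped around $\gamma$ by the exponential map. The statistical problem is to recover $(m,K)$ from $n$ independent curves.

The natural strategy is to undo the construction: estimate $\gamma$ by the sample Fréchet mean curve, and take logarithms of the data about it. Theorem 5.2 of Preston et al. states that the resulting estimators have uniform error $O_P(n^{-1/2})$. It assumes a unique Fréchet mean (A1), bounded curvature (A2), $C^2$ sample paths (A3), a bound on $m$ in terms of curvature and injectivity radius (A4), and a positive expected Hessian (A5). It also needs $\gamma$ to be the Fréchet mean curve. Their Theorem 4.1 supplies this on Hadamard manifolds and, subject to uniqueness and a cut locus condition, on symmetric spaces.

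A Gaussian vector has unbounded support, so this strategy meets an obstacle whenever there is a cut locus. We therefore fit the wrapped distributions directly. This works on both classes of manifolds in full. It also turns out that the rare curves reaching a conjugate point can locate $m$ much more accurately than any average does.

### 1.1 Related work and contributions

Unrolling entered statistics through Jupp and Kent (1987). Asymptotic theory for Fréchet mean curves, and for covariances of logarithms about them, was developed by Dai and Müller (2018) and Lin and Yao (2019). Chang and Hu (2026) determine minimax rates for those targets under compact support and strong convexity. Their rates are never faster than $n^{-1/2}$, and their conditions exclude non-degenerate wrapped Gaussians.

Wrapped distributions on symmetric spaces and their Jacobians are studied by Chevallier et al. (2022), and wrapped Gaussians on positive-definite matrices by de Surrel et al. (2025). On flat tori, identifiability follows from Fourier series; see Cho and Jang (2026, Proposition 2.1), where the separation of mean and covariance derivatives by parity also appears. We know of no corresponding result for general compact symmetric spaces.

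The sensitivity of Fréchet means to mass near the antipode is known from Hotz and Huckemann (2015) and Eltzner (2022). Ibragimov and Khas'minskii (1976) showed that an unbounded density on the line permits location estimates faster than $n^{-1/2}$. Our estimators adapt two classical devices: minimum distance (Wolfowitz, 1957), and locating a mode by a tight cluster of observations (Chernoff, 1964; Venter, 1967).

The contributions are the following.

- We show that on spheres the rolled mean is never a Fréchet mean, and that the Fréchet-based estimator of $K$ is inconsistent in the presence of a cut locus (Proposition 3.1).
- We prove identifiability, with a Lipschitz inverse, on all Hadamard manifolds and symmetric spaces, for covariances of any size (Theorem 3.2).
- On these manifolds we obtain the rates of Preston et al. without A1, A2, A4 or A5, and with A3 weakened to continuous paths and a Lipschitz mean (Theorem 4.1). Arbitrary compact manifolds are covered for Hölder paths of small variance (Proposition 4.4).
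- On symmetric spaces of compact type we improve the rate for $m$ from $n^{-1/2}$ to $n^{-1}$ (Theorem 4.2). This is optimal, and no other symmetric space allows an improvement (Theorem 4.3).

Appendix A contains supporting lemmas and Appendix B the proofs.

## 2 Preliminaries

Throughout, $M$ is a complete connected Riemannian manifold of dimension $d\ge1$, with distance $\rho$ and closed balls $B(y,r)$. The closed $\varepsilon$-neighbourhood of a set $S$ is $S^\varepsilon$. Positive constants $c,C$ may change from line to line. For a non-negative operator $\Sigma$ on $T_pM$, the *wrapped Gaussian* $\nu_{p,\Sigma}$ is the law of $\exp_pV$ with $V\sim N(0,\Sigma)$.

Call $M$ *admissible* if $M=M_0\times M_1$, where $M_0$ is a Hadamard manifold and $M_1$ is a compact symmetric space. Either factor may be a point. Every symmetric space is admissible. Indeed, its deck group acts trivially on the factor of non-compact type of the universal cover, and by translations on the Euclidean factor (Wolf, 2011, §8.3). One takes for $M_0$ the former factor times the Euclidean directions orthogonal to those translations.

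We use the following facts about a compact symmetric space (Helgason, 1978, Chapters IV, V and VII; 1984, Chapter I, §5). Let $G$ be the identity component of its isometry group, with exponential $\operatorname{Exp}$. Let $s_p$ be the geodesic symmetry at $p$, and $L\subset G$ the stabilizer of $p$. The $\pm1$ eigenspaces of $\operatorname{Ad}(s_p)$ give $\mathfrak g=\mathfrak l\oplus\mathfrak p$, with $\mathfrak p$ identified with the tangent space at $p$. For $v\in\mathfrak p$,
$$\exp_pv=\operatorname{Exp}(v)p,\qquad s_{\exp_pv}\,s_p=\operatorname{Exp}(2v),$$
and $\operatorname{Exp}(v)$ induces parallel transport along $\tau\mapsto\exp_p\tau v$. The metric extends to an $\operatorname{Ad}(G)$-invariant inner product with $\mathfrak l\perp\mathfrak p$, so $\operatorname{Exp}(v)$ moves every point by at most $\|v\|$. The centre $\mathfrak z$ of $\mathfrak g$ lies in $\mathfrak p$, and $\mathfrak l\subset[\mathfrak g,\mathfrak g]$. The space is of *compact type* if $\mathfrak z=0$, or equivalently if its Ricci curvature is positive.

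Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Then $\mathbb A=\exp_p\mathfrak a\cong\mathfrak a/\Lambda$ is a totally geodesic flat torus, and each $v\in\mathfrak p$ equals $\operatorname{Ad}(l)H$ with $l\in L$ and $H\in\mathfrak a$. Let $\alpha$ run over the positive roots, with multiplicities $d_\alpha$, so that the non-zero eigenvalues of $\operatorname{ad}(H)^2$ are among the $-\alpha(H)^2$. With $\Omega(H)=\prod_\alpha|\alpha(H)|^{d_\alpha}$,
$$|\det \mathrm d_v\exp_p|=\prod_\alpha\Big|\frac{\sin\alpha(H)}{\alpha(H)}\Big|^{d_\alpha},\qquad \int_{\mathfrak p}F=c\int_L\int_{\mathfrak a}F(\operatorname{Ad}(l)H)\,\Omega(H)\,\mathrm dH\,\mathrm dl. \tag{2.1}$$
The *conjugate locus* $S_p$ is the set of all critical values of $\exp_p$. It satisfies $S_{gp}=gS_p$ for $g\in G$.

## 3 Rolled Gaussian process model

We recall the model of Preston et al. Fix $b\in M$ and an orthonormal frame $U:\mathbb R^d\to T_bM$. Given a Lipschitz curve $m:[0,1]\to\mathbb R^d$, let $\gamma(0)=\exp_b\{Um(0)\}$, and let $u(0)$ be the parallel transport of $U$ along this geodesic. The *rolling* $\gamma$ of $m$ and its frame $u$ solve
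$$\dot\gamma=u\,\dot m,\qquad\nabla_tu=0.$$
*Unrolling* recovers $m$ and $u$ from $\gamma$ through the same equations, using a minimal geodesic from $b$ to $\gamma(0)$. If $z\sim\mathcal{GP}(m,K)$ and $e=z-m$, the *rolled Gaussian process* is
$$x(t)=\exp_{\gamma(t)}\{u(t)e(t)\}.$$
We assume the following.

**B1.** $m$ is Lipschitz, and the geodesic $\tau\mapsto\exp_b\{\tau Um(0)\}$, $0\le\tau\le1$, avoids the cut locus of $b$.

**B2.** $z$ has continuous sample paths, and $K(t,t)$ is positive definite for every $t$.

The first half of each assumption follows from A3. The second halves are conventions of the original model: the one in B1 makes unrolling the inverse of rolling.

The next result explains why new estimators are needed. Write $\hat K_{\rm Fre}$ for the sample covariance of the data unwrapped about a sample Fréchet mean curve.

**Proposition 3.1 (Limits of the Fréchet mean).** *Assume B1 and B2, and fix $t$.*

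1. *If $M=\mathbb S^d$ with $d\ge2$, then $\gamma(t)$ is not a Fréchet mean of $x(t)$, and the Fréchet mean is not unique.*
2. *On any $M$, if $\gamma(t)$ has non-empty cut locus, then $\limsup_n\operatorname{tr}\hat K_{\rm Fre}(t,t)<\operatorname{tr}K(t,t)$ almost surely.*

Thus A1 never holds on these spheres, however small $K$ is. Also, part (b) of Theorem 5.2 of Preston et al. needs the further hypothesis that no $\gamma(t)$ has cut points, which excludes every compact manifold.

### 3.1 Identifiability

Let $\Theta$ be the set of $\theta=(p,q,\Xi)$, where $p,q\in M$ and $\Xi$ is a non-negative operator on $T_pM\oplus T_qM$ whose diagonal blocks $\Xi_{11},\Xi_{22}$ are positive definite. We allow $\Xi$ itself to be singular. Let $d_\Theta$ be any Riemannian distance on the vector bundle containing $\Theta$, and let $\nu_\theta$ be the corresponding wrapped Gaussian on $M\times M$. The pair $(x(s),x(t))$ has law $\nu_{\theta(s,t)}$, where $\theta(s,t)$ has base points $\gamma(s),\gamma(t)$ and $\Xi_{12}=u(s)K(s,t)u(t)^{-1}$.

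Let $M$ be admissible. Put $\psi_0=1$, and choose $\psi_1,\psi_2,\ldots\in C_c^\infty(M)$ so that each function in $C_c^\infty(M)$ is a $C^2$ limit of members supported in a common compact set. Let $\ell_j(R)$ be one plus the $C^1$ norm of $\psi_j\circ\exp$, in the Sasaki metric, over tangent vectors based in $B(b,R)$. This is finite. On $M_0$ only a compact set of vectors contributes, and on $M_1$ every Jacobi field satisfies $\|Y(1)\|\le\|Y(0)\|+\|Y'(0)\|$. For a signed measure $\mu$ on $M\times M$, define
$$\|\mu\|_*=\sum_{j,l\ge0}w_jw_l\,|\mu(\psi_j\otimes\psi_l)|,\qquad w_j=2^{-j}/\ell_j(j).$$
Note that $\sum_jw_j\ell_j(R)<\infty$ for every $R$.

**Theorem 3.2 (Identifiability).** *Let $M$ be admissible. For each compact $\Theta_0\subset\Theta$ there is $c>0$ such that*
$$\|\nu_\theta-\nu_{\theta'}\|_*\ge c\,d_\Theta(\theta,\theta'),\qquad\theta,\theta'\in\Theta_0.$$
*In particular, under B1 and B2, the two-time marginal laws of $x$ determine $(m,K)$.*

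The idea on the compact factor is as follows. Although $V$ cannot be recovered from $\exp_pV$, the point $\exp_p(jV)$ can be, for every odd integer $j$. The relevant expectations do not oscillate as functions of the scale $j$. Their values at large integers therefore determine their behaviour near scale zero, where the parameters can be read off.

## 4 Estimation for fully observed curves

Let $x_1,\ldots,x_n$ be independent copies of $x$, and let $\mathbb P_n^{s,t}$ be the empirical law of the pairs $(x_i(s),x_i(t))$. Define
$$\hat\theta(s,t)=(\hat p,\hat q,\hat\Xi)\in\operatorname*{argmin}_{\theta\in\Theta}\big\{\|\mathbb P_n^{s,t}-\nu_\theta\|_*+n^{-1/4}\varpi(\theta)\big\},\tag{4.1}$$
where
$$\varpi(\theta)=\rho(b,p)+\rho(b,q)+\operatorname{tr}\Xi+\operatorname{tr}\Xi_{11}^{-1}+\operatorname{tr}\Xi_{22}^{-1}.$$
A minimizer exists because the criterion is continuous and $\varpi$ has compact sublevel sets. Ties, here and in choices of minimal geodesics, are broken arbitrarily. Probabilities are outer probabilities where necessary.

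Let $\tilde\gamma(t)$ be the first component of $\hat\theta(t,t)$. This curve may be too rough to unroll. With $J=\lceil\sqrt n\rceil$, we therefore join the points $\tilde\gamma(j/J)$, $0\le j\le J$, by minimal geodesics. Let $\hat m$ be the unrolling of this polygon, and $\hat u$ its frame. Transport $\hat u(s)$ and $\hat u(t)$ along minimal geodesics to frames $u_1$ at $\hat p$ and $u_2$ at $\hat q$, and set $\hat K(s,t)=u_1^{-1}\hat\Xi_{12}u_2$.

**Theorem 4.1.** *Let $M$ be admissible, and assume B1 and B2. Then*

(a) $\sup_{t}\|\hat m(t)-m(t)\|=O_P(n^{-1/2})$;

(b) $\sup_{s,t}\|\hat K(s,t)-K(s,t)\|_F=O_P(n^{-1/2})$.

Now let $M$ be of compact type. The density of $x(t)$ is infinite on $S_{\gamma(t)}$, so we look for a point $q$ such that the data crowd around every part of $S_q$. Let $\eta>0$ be the constant of Lemma A.4, which depends only on $M$. Fix a finite $\eta/2$-net $\mathcal Y$ of $M$, a maximal $1/n$-separated set $Q_n\subset M$, and an integer $k$. Put
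$$R_t(q)=\max_{y\in\mathcal Y\cap S_q^{\eta/2}}\ \inf\Big\{\varepsilon:\ \#\{i:x_i(t)\in B(y,\eta)\cap S_q^\varepsilon\}\ge k\Big\},$$
with $\inf\emptyset=\infty$. Let $\check p(t)$ minimize $R_t$ over $Q_n\cap B(\tilde\gamma(t),\eta)$. With $J=\lceil n/k\rceil$, let $\check m$ be the unrolling of the polygon through the points $\check p(j/J)$.

**Theorem 4.2.** *Let $M$ be a symmetric space of compact type, and assume B1 and B2.*

(a) *For fixed $k\ge5d$, $\|\check m-m\|_{L^2}=O_P(n^{-1})$, and $\|\check m(t)-m(t)\|=O_P(n^{-1})$ for each $t$.*

(b) *For $k=\lceil\log n\rceil$, $\sup_t\|\check m(t)-m(t)\|=O_P(n^{-1}\log n)$.*

The proofs of both theorems are uniform over classes in which $m(0)$ ranges over a compact set allowed by B1, and in which the Lipschitz constant of $m$, $\mathbb E\sup_t\|e(t)\|$ and $\sup_t\|K(t,t)^{-1}\|$ are bounded. The following lower bounds hold within one such class.

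**Theorem 4.3 (Lower bounds).** *Let $M$ be a symmetric space. Put $r_n=n^{-1}$ if $M$ is of compact type, and $r_n=n^{-1/2}$ otherwise. There is $c>0$ such that, for all large $n$ and all estimators $\bar m,\bar K$:*

(a) *$\sup_m\mathbb P(\|\bar m-m\|\ge cr_n)\ge1/4$. Here $K\equiv I_d$, $m$ ranges over constant curves near $0$, and the error is measured in $L^2$ or at any given time.*

(b) *$\sup_K\mathbb P(\sup_{s,t}\|\bar K(s,t)-K(s,t)\|_F\ge cn^{-1/2})\ge1/4$. Here $m=0$ and $K\equiv aI_d$ with $1\le a\le2$.*

Symmetry of $M$ can be traded for small variance.

**Proposition 4.4.** *For every compact $M$ there is $a>0$ with the following property. Assume B1 and B2, that $\operatorname{tr}K(t,t)\le a$ for all $t$, and that $\mathbb E\|e(s)-e(t)\|^2\le C|s-t|^\beta$ for some $\beta\in(0,2]$. Then the conclusions of Theorem 4.1 hold if (4.1) is minimized without penalty over all $\Xi\ge0$ with $\operatorname{tr}\Xi\le2a$, using $w_j=2^{-j}/(1+\|\psi_j\|_{C^2})$.*

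*Remark 4.1.* The estimator $\hat m$ reads the curves at only $\lceil\sqrt n\rceil+1$ times, and $\check m$ at only $\lceil n/k\rceil+1$ times. The rates for $m$ therefore hold for curves observed on these grids.

*Example 4.1.* Take $M=SO(3)$ with a bi-invariant metric, any $m$ satisfying B1, and $K(s,t)=e^{-|s-t|}P$ with $P$ any positive-definite matrix. The paths are nowhere differentiable, but Theorems 4.1 and 4.2 apply. Here $S_q=\{q\}$. Thus $R_t(q)$ is the distance from $q$ to the $k$th nearest $x_i(t)$, whenever that distance is at most $\eta/2$.

## 5 Discussion

On a symmetric space, the optimal pointwise and $L^2$ rate for $m$ is $n^{-1}$ when the Ricci curvature is positive and $n^{-1/2}$ otherwise. The optimal rate for $K$ is always $n^{-1/2}$. The faster rate comes from curves that reach conjugate points. For concentrated data these are very rare, so the gain appears only in very large samples. Our estimators are also more expensive than those of Preston et al., and we have not studied their computation.

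Two questions remain open. We do not know whether the logarithm in Theorem 4.2(b) can be removed. Nor do we know whether wrapped Gaussians of arbitrary covariance are identifiable on every complete manifold. Outside the admissible class we have only Proposition 4.4.

## A Supporting lemmas

### A.1 Geometric lemmas

As in Preston et al., the error of unrolling is controlled by holonomy. The following version does not require velocities to converge.

**Lemma A.1 (Unrolling a polygon).** *Assume B1. There are $r_0,C>0$ with the following property. Let $\bar\gamma$ be the geodesic polygon through $p_0,\ldots,p_J$ at times $j/J$, with unrolling $\bar m$ and frame $\bar u$. Put*
$$\varepsilon_j=\rho(p_j,\gamma(j/J)),\qquad a_j=\varepsilon_j+\varepsilon_{j+1}+1/J,\qquad E=\varepsilon_0+\sum_{i<J}a_i^2.$$
*If $\max_ja_j\le r_0$, then for $t\in[j/J,(j+1)/J]$,*
$$\rho(\bar\gamma(t),\gamma(t))\le Ca_j,\qquad\|P_t\bar u(t)-u(t)\|\le CE,\qquad\|\bar m(t)-m(t)\|\le C\Big\{a_j+E\Big(1+\sum_{i<J}a_i\Big)\Big\},$$
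*where $P_t$ is parallel transport along the minimal geodesic from $\bar\gamma(t)$ to $\gamma(t)$.*

*Proof.* Write $r(t)=\rho(\bar\gamma(t),\gamma(t))$ and $v(t)=\|\dot\gamma(t)\|+\|\dot{\bar\gamma}(t)\|$. On the $j$th interval the triangle inequality gives $r\le Ca_j$ and $v\le CJa_j$. Hence $\int rv\le C\sum a_i^2$ and $\int v\le C\sum a_i$.

Near the diagonal of $M\times M$, transport $P$ from $q$ to $p$ and the vector $\exp_p^{-1}q$ are smooth in $(p,q)$. On the diagonal, their covariant derivatives in the direction $(w,w')$ are $0$ and $w'-w$. So, for $p$ in a compact set and $q$ close to $p$, these derivatives differ from $0$ and $Pw'-w$ by at most $C\rho(p,q)(\|w\|+\|w'\|)$. Put $O=u^{-1}P_t\bar u$ and $\xi=u^{-1}\exp_\gamma^{-1}\bar\gamma$. Since both frames are parallel,
$$\|\dot O\|\le Crv,\qquad\|\dot\xi-O\dot{\bar m}+\dot m\|\le Crv$$
almost everywhere.

By B1, $\bar m(0)$ and $\bar u(0)$ depend smoothly on $p_0$ near $\gamma(0)$, so $\|O(0)-I\|+\|\bar m(0)-m(0)\|\le C\varepsilon_0$. Integrating the first inequality gives $\|O-I\|\le CE$. The second then gives $\|\dot{\bar m}-\dot m-\dot\xi\|\le C(r+E)v$. Integrate this and use $\|\xi\|=r$. ∎

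In Lemmas A.2–A.4 and A.6, $M$ is compact symmetric and $p$ is fixed. We regard elements of $\mathfrak g$ as Killing fields. Evaluation at $x$ is a linear map $\mathfrak l\to T_xM$ whose image is the tangent space of the orbit $Lx$. At $x=\exp_pH$, after translation by $\operatorname{Exp}(-H)$, it is $-\sinh(\operatorname{ad}H)$.

Put $d'=d-\dim\mathfrak a=\sum_\alpha d_\alpha$. The $d'$ largest singular values $\sigma_1(x)\ge\dots\ge\sigma_{d'}(x)$ of this map at $x=l\exp_pH$ are thus the numbers $|\sin\alpha(H)|$, repeated $d_\alpha$ times. Being singular values of a smooth family of maps, they are Lipschitz in $x$. Set $\sigma=\sigma_{d'}$ and $\Delta=\prod_j\sigma_j$, with $\sigma=\Delta=1$ if there are no roots. A *wall* is a hyperplane $\{\alpha=\pi j\}\subset\mathfrak a$ with $j\in\mathbb Z$.

**Lemma A.2 (The conjugate locus).**

(a) *$S_p=\{\sigma=0\}$, and this is a real-analytic set of measure zero. If it is non-empty, then $c\rho(x,S_p)\le\sigma(x)\le C\rho(x,S_p)$.*

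(b) *A geodesic through a point of $\mathbb A\setminus S_p$ that is somewhere orthogonal to an $L$-orbit lies in $\mathbb A$.*

(c) *The Lie algebra $\mathfrak h$ of $\{g\in G:gS_p=S_p\}$ satisfies $\mathfrak l\subset\mathfrak h\subset\mathfrak l\oplus\mathfrak z$.*

*Proof.* (a) By (2.1), $H$ is critical exactly when some $\alpha(H)\in\pi\mathbb Z\setminus\{0\}$. Every coset $H+\Lambda$ contains a point at which no root vanishes, so $S_p=\{\sigma=0\}$. This is the zero set of $\Delta^2$, which is analytic and not identically zero. If $x=l\exp_pH$, then $H$ is within $C\sigma(x)$ of a wall, which gives the lower bound on $\sigma$. The upper bound is the Lipschitz property.

(b) The inner product of a Killing field with the velocity of a geodesic is constant. Hence the geodesic is orthogonal to every orbit it meets. At $x\in\mathbb A\setminus S_p$ the orbit has dimension $d'$ and normal space $T_x\mathbb A$. The claim follows because $\mathbb A$ is totally geodesic.

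(c) Clearly $\mathfrak l\subset\mathfrak h$. By conjugation it suffices to exclude $X\in\mathfrak a\setminus\mathfrak z$. For such $X$ some $\alpha(X)\ne0$. A root $\beta$ with $\beta(X)=0$ is not proportional to $\alpha$, so we can choose $H\in\ker\alpha$ with $\beta(H)\notin\pi\mathbb Z$ for all these $\beta$. Then $\exp_pH\in S_p$, whereas $\operatorname{Exp}(\tau X)\exp_pH=\exp_p(H+\tau X)\notin S_p$ for small $\tau\ne0$. ∎

### A.2 Probabilistic lemmas

In the next two lemmas $\nu=\nu_{p,\Sigma}$. Constants are uniform in $p$, and in $\Sigma$ with eigenvalues in a fixed compact subset of $(0,\infty)$.

**Lemma A.3 (The wrapped density).**

(a) *Off $S_p$, $\nu$ has density $N/\Delta$ with $c\le N\le C$, and $\nu(S_p)=0$. If $\Sigma=I$, then $N$ is Lipschitz.*

(b) *Let $\nu_*$ be the law of $la$, with $l$ and $a$ independent and uniform on $L$ and $\mathbb A$. Then $c\nu_*\le\nu\le C\nu_*$. In particular $\nu(\sigma\le\varepsilon)\le C\varepsilon$.*

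*Proof.* Let $\varphi_\Sigma$ be the Gaussian density, and put
$$N(l,H)=\sum_{\lambda\in\Lambda}\varphi_\Sigma\{\operatorname{Ad}(l)(H+\lambda)\}\,\Omega(H+\lambda).$$
This is continuous in $(\Sigma,l,H)$ and periodic in $H$. It is positive because $\Omega$ cannot vanish on a whole coset of $\Lambda$. Hence $c\le N\le C$. By (2.1), $\nu$ is the image of a constant multiple of $N(l,H)\,\mathrm dl\,\mathrm dH$ on $L\times\mathfrak a/\Lambda$. This proves (b), since each set $\{|\sin\alpha(H)|\le\varepsilon\}$ has measure at most $C\varepsilon$ in a fundamental domain.

Every geodesic from $p$ is orthogonal to the orbit $\{p\}$. By Lemma A.2(b), the preimages of $x=l\exp_pH\notin S_p$ are therefore exactly the vectors $\operatorname{Ad}(l)(H+\lambda)$. The change of variables formula and (2.1) give the density $N(l,H)/\Delta(x)$.

If $\Sigma=I$, then $N$ is $L$-invariant and Lipschitz in $H$. For $x\in\mathbb A\setminus S_p$, a shortest geodesic from $x$ to an orbit $Lx'$ lies in $\mathbb A$, again by Lemma A.2(b). Hence $|N(x)-N(x')|\le C\rho(x,x')$. ∎

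**Lemma A.4 (Mass of tubes).** *Let $M$ be of compact type. There is $\eta\in(0,1/2]$, depending only on $M$, such that:*

(a) *$\nu\{B(y,\eta/4)\cap S_p^\varepsilon\}\ge c\varepsilon$ for all $y\in S_p$ and $\varepsilon\le1$;*

(b) *if $0<\delta=\rho(p,q)\le2\eta$, there is $y\in S_q$ with $\nu\{B(y,2\eta)\cap S_q^\varepsilon\}\le C\varepsilon^2/\delta$ for all $\varepsilon\le c\delta$.*

*Proof.* Part (a) holds for any fixed $\eta$. Write $y=l_0\exp_pH_0$ with $H_0$ on a wall $W$. The set in question contains $l\exp_pH$ whenever $l_0^{-1}l$ is in a fixed small neighbourhood of the identity, $\|H-H_0\|\le\eta/8$, and $H$ is within $\varepsilon$ of $W$. Its $\nu_*$-measure is thus at least $c\varepsilon$, and Lemma A.3(b) applies.

For (b), let $\mu(x)\ge1$ be the number of $\sigma_j$ that vanish at $x\in S_p$. A real-analytic set is a submanifold near each point of a dense relatively open subset (Bierstone and Milman, 1988). Also $\mu$ is integer-valued and upper semicontinuous. So there is a dense relatively open $S^\circ\subset S_p$ on which $S_p$ is locally a submanifold and $\mu$ is locally constant.

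Let $x_0\in S^\circ$ and $\mu=\mu(x_0)$. Near $x_0$, the set $S_p$ is covered by the images of the countably many maps $L\times W\ni(l,H)\mapsto l\exp_pH$, with $W$ a wall. The orbits there have dimension $d'-\mu$, so these maps have rank at most $(d'-\mu)+(\dim\mathfrak a-1)=d-\mu-1$. By Sard's theorem, $S_p$ has codimension at least $\mu+1$ near $x_0$. Moreover, only $\mu$ of the $\sigma_j$ are small there. Thus in a small ball $B$ about $x_0$,
$$\operatorname{vol}(B\cap S_p^\varepsilon)\le C\varepsilon^{\mu+1},\qquad\Delta(x)\ge c\rho(x,S_p)^\mu.\tag{A.1}$$

Let $X\in\mathfrak p$ be a unit vector. If $X$ were tangent to $S^\circ$ everywhere, then for $x\in S^\circ$ the analytic function $\Delta^2(\operatorname{Exp}(\tau X)x)$ would vanish for small $\tau$, hence for all $\tau$. By density $X\in\mathfrak h$, contradicting Lemma A.2(c) since $\mathfrak z=0$. So $X$ is not tangent to $S_p$ at some $x_0\in S^\circ$. Taylor expansion of a local defining submersion for $S_p$ gives
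$$\rho(\operatorname{Exp}(\delta X')x',S_p)\ge c_1\delta\tag{A.2}$$
for $x'\in S_p$ near $x_0$, unit vectors $X'$ near $X$, and small $\delta>0$. By compactness of the unit sphere, finitely many points $x_0$ serve for all $X'$. Choose $\eta$ so that, for each of them, (A.1) and (A.2) hold on $B(x_0,8\eta)$ and for $\delta\le2\eta$.

Write $q=gp$ with $g=\operatorname{Exp}(\delta X')$, take the corresponding $x_0$, and put $y=gx_0$. Let $\varepsilon\le\min(c_1,1)\delta/2$. Each $x\in B(y,2\eta)\cap S_q^\varepsilon$ lies in $B(x_0,4\eta)$, and within $\varepsilon$ of $gx'$ for some $x'\in S_p\cap B(x_0,3\eta)$. Hence $\rho(x,S_p)\ge c_1\delta/2$, and the density at $x$ is at most $C\delta^{-\mu}$. Since $g$ is an isometry, the set has volume at most $C\varepsilon^{\mu+1}$. Its mass is at most $C\varepsilon(\varepsilon/\delta)^\mu\le C\varepsilon^2/\delta$. ∎

The next lemma uses a result from real geometry. Suppose $F(y,z)$ is semialgebraic on $\mathbb R\times\mathbb R^q$ and integrable in $z$ for each $y$. Then $\int F(y,z)\,\mathrm dz$ is a finite sum of products of globally subanalytic functions and logarithms of such functions (Comte et al., 2000; Cluckers and Miller, 2011). It is therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries et al., 1994). In particular, $\mathbb R$ splits into finitely many points and intervals on each of which the integral is positive, negative or identically zero.

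Call $f$ a *coefficient function* if $f(v)=\langle e^{A(v)}a,a'\rangle$, where $A$ is a real-linear map into the skew-Hermitian matrices.

**Lemma A.5 (Non-oscillation).** *Let $F$ be a finite linear combination of functions $z\mapsto(\partial^\kappa f)(Bz)$ on $\mathbb R^r$, with $f$ a coefficient function, $|\kappa|\le2$ and $B$ linear. Let $Z\sim N(0,I_r)$. If $\Phi(\tau)=\mathbb EF(\tau Z)$ has arbitrarily large zeros, then $\Phi\equiv0$.*

*Proof.* Adding an unused coordinate, assume $r=2h+1$. By Duhamel's formula, $\partial_ye^{A(v)}=\int_0^1e^{sA(v)}A(y)e^{(1-s)A(v)}\,\mathrm ds$. A second derivative is a sum of two similar integrals, with three exponentials, over a triangle in $[0,1]^2$. For unit vectors $\zeta$, choose an orthonormal eigenbasis of each $A(B\zeta)$ semialgebraically in $\zeta$. Expanding in these bases gives a finite sum
$$F(\tau\zeta)=\sum_j\int_{[0,1]^2}c_j(\zeta,s)\,e^{i\tau\omega_j(\zeta,s)}\,\mathrm ds,\qquad\tau\in\mathbb R,$$
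where $c_j$ and $\omega_j$ are bounded and semialgebraic, and $\omega_j$ is real.

Write $Z=R\zeta$, with $\zeta$ uniform on the sphere and $R$ independent, with density proportional to $y^{2h}e^{-y^2/2}$ on $\mathbb R$. Differentiating the Gaussian characteristic function $2h$ times gives $\mathbb Ee^{i\xi R}=P(\xi^2/2)e^{-\xi^2/2}$ for a polynomial $P(y)=\sum_{l\le h}p_ly^l$. Let $\mu$ be the sum over $j$ of the images of $c_j\,\mathrm d\zeta\,\mathrm ds$ under $\omega_j^2$. It is a compactly supported complex measure on $[0,\infty)$. With $\lambda=\tau^2/2>0$,
$$\Phi(\tau)=\int P(\lambda u)e^{-\lambda u}\,\mathrm d\mu(u)=\lambda^{h+1}\int_0^\infty e^{-\lambda y}g(y)\,\mathrm dy,$$
where
$$g(y)=\sum_{l\le h}\frac{p_l}{(h-l)!}\int_{u\le y}u^l(y-u)^{h-l}\,\mathrm d\mu(u).$$

The function $g$ grows at most polynomially. An integral over the sphere can be written as one over the unit ball, so the real and imaginary parts of $g$ are integrals of semialgebraic functions. Suppose one of them, $g_1$, is not almost everywhere zero. By the quoted result, after a change of sign, there are $y_0<y_1$ such that $g_1=0$ almost everywhere on $[0,y_0]$ and $g_1>0$ on $(y_0,y_1)$. For $y'\in(y_0,y_1)$ and $\lambda\ge1$,
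$$\int_0^\infty e^{-\lambda y}g_1(y)\,\mathrm dy\ge e^{-\lambda y'}\int_{y_0}^{y'}g_1-Ce^{-\lambda y_1}.$$
This is positive for all large $\lambda$, a contradiction. So $g=0$ almost everywhere and $\Phi\equiv0$. ∎

On a compact symmetric space, let $\mathcal C$ be the set of smooth functions whose $G$-translates span a finite-dimensional space. It contains the Laplace eigenfunctions, and so is dense in $C^\infty$. For $\psi\in\mathcal C$ and any $q$, the function $v\mapsto\psi(\operatorname{Exp}(v)q)=\psi(\exp_qv)$ is a coefficient function. For odd $j=2k+1\ge1$, the smooth map $\pi_j^p(x)=(s_xs_p)^kx$ satisfies
$$\pi_j^p(\exp_pv)=\exp_p(jv).\tag{A.3}$$

**Lemma A.6 (The base point).** *If $\Sigma,\Sigma'$ are positive definite and $\nu_{p,\Sigma}=\nu_{q,\Sigma'}$, then $p=q$.*

*Proof.* Call the common law $\nu$. By Lemma A.3(a), $S_p$ is the set of points near which its density is essentially unbounded. So $S_p=S_q$. Lemma A.2(c) gives $\mathfrak l=\mathfrak h\cap[\mathfrak g,\mathfrak g]$. Hence $p$ and $q$ have the same $\mathfrak l$, and the same $\mathfrak p=\mathfrak l^\perp$. It follows that $\operatorname{Ad}(s_p)=\operatorname{Ad}(s_q)$, so $a=s_ps_q\in G$ is central. Both symmetries preserve $\nu$, and therefore so does $a$.

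We claim that $a$ has finite order. Let $G'=[G,G]$. A character $\chi$ of the torus $G/(LG')$ defines a function $\psi(gp)=\chi(g)$ on $M$. The number $\nu(\psi)$ is a value of a Gaussian characteristic function, so it is non-zero. Invariance under $a$ then gives $\chi(a)=1$. Thus $a\in LG'$. The group $LG'/G'$ is finite because $L$ is compact and $\mathfrak l\subset[\mathfrak g,\mathfrak g]$. So a power of $a$ lies in the centre of the compact semisimple group $G'$, which is finite.

Since $a$ is central, $\pi_{2k+1}^q=a^k\pi_{2k+1}^p$. Hence $\pi_j^q=\pi_j^p$ for infinitely many $j$, and (A.3) gives $\nu_{p,j^2\Sigma}=\nu_{q,j^2\Sigma'}$ for these $j$. By Lemma A.5, $\nu_{p,\tau^2\Sigma}(\psi)=\nu_{q,\tau^2\Sigma'}(\psi)$ for all $\tau$ and all $\psi\in\mathcal C$. Taking $\tau=0$ gives $p=q$. ∎

**Lemma A.7 (Uniform concentration).** *If $M$ is admissible and B1 and B2 hold, then $Z_n=\sup_{s,t}\|\mathbb P_n^{s,t}-\nu_{\theta(s,t)}\|_*$ satisfies $\mathbb EZ_n\le Cn^{-1/2}$.*

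*Proof.* Choose $R$ with $\gamma\subset B(b,R)$, and fix $j,l$. The curves $t\mapsto u(t)v$ are horizontal in $TM$, with speed $\|\dot m(t)\|$. So $F_i(s,t)=\psi_j(x_i(s))\psi_l(x_i(t))$ is a Lipschitz function of $W_i(s,t)=(s,t,e_i(s),e_i(t))$. Its Lipschitz constant and its supremum are at most $\ell=C\ell_j(R)\ell_l(R)$.

Let $g_i\sim N(0,1)$ and $\zeta_i\sim N(0,I_{2d+2})$ be independent of each other and of the data. Symmetrization, followed by the Sudakov–Fernique comparison conditionally on the data (Ledoux and Talagrand, 1991, Chapters 3, 4 and 6), gives
$$\mathbb E\sup_{s,t}\Big|\sum_i(F_i-\mathbb EF_i)\Big|\le C\,\mathbb E\sup_{s,t}\Big|\sum_ig_iF_i\Big|\le C\ell\Big\{\sqrt n+\mathbb E\sup_{s,t}\sum_i\langle\zeta_i,W_i(s,t)\rangle\Big\}.$$
For fixed real $c_i$, the process $\sum_ic_ie_i$ has the law of $(\sum_ic_i^2)^{1/2}e$. Applying this to each coordinate, conditionally on the $\zeta_i$, bounds the last expectation by $C\sqrt n\,(1+\mathbb E\sup_t\|e(t)\|)$. This is finite by Fernique's theorem. Divide by $n$, multiply by $w_jw_l$ and sum. ∎

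## B Proofs of main results

### B.1 Proof of Proposition 3.1

Write $p=\gamma(t)$ and $x=x(t)=\exp_pV$.

For the first part, let $F(q)=\mathbb E\rho^2(q,x)$ and $r=\rho(p,x)$. Since $r=\|V\|-2\pi$ when $2\pi<\|V\|<3\pi$, the density of $r$ is bounded below on $(0,\pi)$. For $x\ne\pm p$, the Laplacian of $\rho^2(\cdot,x)$ at $p$ is $2+2(d-1)r\cot r$. By Toponogov's theorem, second difference quotients of $\rho^2(\cdot,x)$ along unit-speed geodesics are at most $2$. For an orthonormal basis $(v_i)$, Fatou's lemma gives
$$\limsup_{h\to0}\sum_i\frac{F(\exp_phv_i)+F(\exp_p(-hv_i))-2F(p)}{h^2}\le2+2(d-1)\mathbb E(r\cot r)=-\infty.$$
So $p$ is not even a local minimum. The same argument applies to $-p$, with $\pi-r$ in place of $r$. As $F\circ s_p=F$, a unique minimizer would have to be $p$ or $-p$.

For the second part, $\operatorname{tr}\hat K_{\rm Fre}(t,t)$ is the minimum of the sample Fréchet function. It is at most $n^{-1}\sum_i\rho^2(p,x_i(t))$, which converges almost surely to $\mathbb E\rho^2(p,\exp_pV)$. We have $\rho(p,\exp_pv)\le\|v\|$, with strict inequality on a non-empty open set. The limit is therefore less than $\mathbb E\|V\|^2=\operatorname{tr}K(t,t)$. ∎

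### B.2 Proof of Theorem 3.2

For a symmetric matrix $D$, write $\partial_D^2=\sum D_{ij}\partial_i\partial_j$.

*Injectivity.* Suppose $\nu_\theta=\nu_{\theta'}$. On $M_0$, the base point of a wrapped Gaussian is a critical point of its strictly convex Fréchet function, and so is determined by the law (Preston et al., Theorem 4.1(i)). On $M_1$ use Lemma A.6. Thus $\theta$ and $\theta'$ have the same base points $(p,q)$.

Write $p=(p_0,p_1)$. Consider the functions $e^{i\langle\xi,\exp_{p_0}^{-1}x_0\rangle}\psi(x_1)$ on $M$, with $\psi\in C^\infty(M_1)$, and their analogues at $q$. Let $\mathcal T$ be the span of their tensor products on $M\times M$. Let $\mathcal T_0$ be the subspace obtained by requiring $\psi\in\mathcal C$. The functions $f=\Psi\circ\exp_{(p,q)}$ with $\Psi\in\mathcal T_0$ have three properties:

- they are linear combinations of coefficient functions;
- they realize every second-order Taylor polynomial at $0$;
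- for odd $j$, $f(j\,\cdot)=\Psi_j\circ\exp_{(p,q)}$ for some $\Psi_j\in\mathcal T$, by (A.3).

Let $V\sim N(0,\Xi)$ and $V'\sim N(0,\Xi')$. Then $\mathbb Ef(jV)=\mathbb Ef(jV')$ for odd $j$, and by Lemma A.5 the same holds with any $\tau$ in place of $j$. Differentiating twice at $\tau=0$ gives $\partial^2_{\Xi-\Xi'}f(0)=0$ for all such $f$. Hence $\Xi=\Xi'$.

*Reduction to a derivative.* Suppose the inequality of the theorem fails. Then there are $\theta_k\ne\theta_k'$ in $\Theta_0$ with $\|\nu_{\theta_k}-\nu_{\theta_k'}\|_*/d_\Theta(\theta_k,\theta_k')\to0$. By compactness and injectivity, we may assume both sequences converge to one point $\theta=(p,q,\Xi)$.

Use normal coordinates $y$ at $(p,q)$, and trivialize tangent spaces by radial parallel transport $P_y$. For $\Psi=\psi\otimes\psi'$ with $\psi,\psi'\in C_c^\infty(M)\cup\{1\}$, put $f(y,v)=\Psi(\exp_{\exp y}P_yv)$. For bounded $y$, its derivatives up to order two are bounded by $C\|\psi\|_{C^2}\|\psi'\|_{C^2}$, with $C$ depending on the compact supports. On $M_0$ this follows from properness of the exponential map. On $M_1$ the map is $(y,v)\mapsto\operatorname{Exp}(y)\operatorname{Exp}(v)p_1$, whose derivatives are bounded by Duhamel's formula.

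For any non-negative $\Xi_0,\Xi_1$, Gaussian interpolation gives
$$\mathbb Ef(y,V_1)-\mathbb Ef(y,V_0)=\tfrac12\int_0^1\mathbb E\,\partial^2_{\Xi_1-\Xi_0}f(y,V_s)\,\mathrm ds,\qquad V_s\sim N(0,(1-s)\Xi_0+s\Xi_1).$$
Pass to a subsequence along which the normalized differences $\theta_k-\theta_k'$ converge to $(w,D)\ne0$. Then
$$\mathcal L\Psi:=\mathbb E\big\{\partial_wf(0,V)+\tfrac12\partial_D^2f(0,V)\big\}=0,\qquad V\sim N(0,\Xi),\tag{B.1}$$
where $\partial_w$ acts on $y$ and $\partial_D^2$ on $v$. This holds first for $\Psi=\psi_j\otimes\psi_l$, and then for all $\Psi$ as above by approximation. We show that it forces $(w,D)=0$.

*The Hadamard components of $w$.* Consider the first copy of $M_0$, with component $w_0$. The second copy is identical. Let $p_\varepsilon=\exp_{p_0}\varepsilon w_0$. Let $\nu_\varepsilon$ be the wrapped Gaussian on $M_0$ at $p_\varepsilon$ whose covariance is the corresponding block of $\Xi+\varepsilon D$. That block is positive definite for small $\varepsilon$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put
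$$r_\varepsilon=\tfrac12\rho^2(p_\varepsilon,\cdot),\qquad h_\varepsilon=\chi(r_\varepsilon/R)\,\partial_\varepsilon r_\varepsilon.$$
The function $h_\varepsilon$ is smooth, compactly supported and odd in normal coordinates at $p_\varepsilon$. So $\nu_\varepsilon(h_\varepsilon)=0$ for all small $\varepsilon$. Differentiate at $0$ and use $\mathcal Lh_0=0$. Hessian comparison gives $\partial^2_\varepsilon r_\varepsilon\ge\|w_0\|^2$, so
$$0=\nu_0(\partial_\varepsilon h_\varepsilon|_{\varepsilon=0})\ge\|w_0\|^2\,\nu_0\big\{\chi(r_0/R)-2\|\chi'\|_\infty r_0/R\big\}.$$
Letting $R\to\infty$ gives $w_0=0$.

Now $\mathcal L$ involves no derivative of a Hadamard base point. Cutting off in normal coordinates on $M_0$, and using dominated convergence, extends (B.1) to all $\Psi\in\mathcal T$.

*The compact components of $w$.* Let $X\in\mathfrak p$ be the component of $w$ on one copy of $M_1$. Let $\nu$, $V_1$ and $D_1$ be the corresponding marginal law, Gaussian vector and block of $D$. For $\psi\in C^\infty(M_1)$, (B.1) reads
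$$\nu(X\psi)+\tfrac12\mathbb E\,\partial^2_{D_1}(\psi\circ\exp_{p_1})(V_1)=0.$$
Replacing $\psi$ by $\psi\circ s_{p_1}$ changes the sign of the first term only. So $\nu(X\psi)=0$ for all $\psi$, and $\nu$ is invariant under $\operatorname{Exp}(\tau X)$. Its image under this isometry is a wrapped Gaussian based at $\exp_{p_1}\tau X$. Lemma A.6 gives $X=0$.

*The covariance.* Since $w=0$, applying (B.1) to $\Psi_j$ gives $\mathbb E(\partial_D^2f)(jV)=0$ for all odd $j$ and all $f$ arising from $\mathcal T_0$. Lemma A.5 gives $\partial_D^2f(0)=0$, so $D=0$. This contradiction proves the inequality.

Finally, the two-time laws determine $\theta(s,t)$, and hence $\gamma$. Unrolling gives $m$ and $u$, and then $\Xi_{12}$ gives $K$. ∎

### B.3 Proof of Theorem 4.1

A Gaussian process with continuous paths has continuous covariance, so $\theta=\theta(s,t)$ ranges over a compact subset of $\Theta$. Write $\hat\theta=\hat\theta(s,t)$. Comparing the criterion (4.1) at $\hat\theta$ and $\theta$ gives
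$$\varpi(\hat\theta)\le\varpi(\theta)+n^{1/4}Z_n,\qquad\|\nu_{\hat\theta}-\nu_\theta\|_*\le2Z_n+n^{-1/4}\{\varpi(\theta)-\varpi(\hat\theta)\}.$$
By Lemma A.7, $n^{1/4}Z_n\le1$ with probability tending to one. On that event every $\hat\theta(s,t)$ lies in a fixed compact set, on which $\varpi$ is Lipschitz. Theorem 3.2 gives $(c-Cn^{-1/4})\,d_\Theta(\hat\theta,\theta)\le2Z_n$. Thus
$$\sup_{s,t}d_\Theta(\hat\theta(s,t),\theta(s,t))=O_P(n^{-1/2}).\tag{B.2}$$

Apply Lemma A.1 with $J=\lceil\sqrt n\rceil$. Here $\max_ja_j=O_P(n^{-1/2})$, so $\sum a_j=O_P(1)$ and $E=O_P(n^{-1/2})$. This proves (a), and shows that $\hat u$ is uniformly within $O_P(n^{-1/2})$ of $u$ in the frame bundle.

Near the compact set of true values, $\hat K(s,t)$ is a fixed smooth function of $(\hat\theta(s,t),\hat u(s),\hat u(t))$. At $(\theta(s,t),u(s),u(t))$ that function equals $K(s,t)$. Together with (B.2), this proves (b). ∎

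### B.4 Proof of Theorem 4.2

Let $\mathcal E_n$ be the event that $\sup_t\rho(\tilde\gamma(t),\gamma(t))\le\eta/2$. By (B.2) its probability tends to one. We first prove that, for $n\ge4/\eta$, $k\ge5d$ and $\tau\ge1$,
$$\sup_t\mathbb P\big\{\rho(\check p(t),\gamma(t))>\tau k/n,\ \mathcal E_n\big\}\le(C/\tau)^{k/4},\tag{B.3}$$
with $C$ independent of $n$, $k$ and $\tau$.

Put $p=\gamma(t)$ and $\varepsilon=\tau^{1/4}k/n$. By enlarging $C$, we may take $\tau$ larger than any fixed constant. On $\mathcal E_n$ all candidates lie within $2\eta$ of $p$, so we may also assume $\tau k/n\le2\eta$.

Choose $p^*\in Q_n$ within $1/n$ of $p$. It is a candidate on $\mathcal E_n$. The Hausdorff distance between $S_p$ and $S_{p^*}$ is at most $1/n\le\min(\eta/4,\varepsilon/2)$. So for each $y'\in\mathcal Y\cap S_{p^*}^{\eta/2}$ there is $y\in S_p$ with
$$B(y,\eta/4)\cap S_p^{\varepsilon/2}\subset B(y',\eta)\cap S_{p^*}^\varepsilon.$$
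By Lemma A.4(a), the number of observations in this set is binomial with mean at least $c\tau^{1/4}k\ge2k$. Chernoff's bound gives
$$\mathbb P\{R_t(p^*)>\varepsilon\}\le|\mathcal Y|\,e^{-c\tau^{1/4}k}\le(C/\tau)^{k/4}.$$

Next let $q\in Q_n$ have $\delta=\rho(p,q)\le2\eta$ and $2^l\tau k/n<\delta\le2^{l+1}\tau k/n$ for some $l\ge0$. Then $\varepsilon/\delta\le\tau^{-3/4}$, so Lemma A.4(b) applies. Take its point $y$, and $y'\in\mathcal Y$ within $\eta/2$ of $y$. If $R_t(q)\le\varepsilon$, then at least $k$ observations fall in $B(y',\eta)\cap S_q^\varepsilon\subset B(y,2\eta)\cap S_q^\varepsilon$. Hence
$$\mathbb P\{R_t(q)\le\varepsilon\}\le\binom nk\Big(\frac{C\varepsilon^2}{\delta}\Big)^k\le\big(C2^{-l}\tau^{-1/2}\big)^k.$$
For each $l$ there are at most $C(2^l\tau k)^d$ such points. Summing over them and over $l$, and using $k\ge5d$, gives at most $C^k\tau^{d-k/2}\le(C/\tau)^{k/4}$. If $R_t(p^*)\le\varepsilon$ while $R_t(q)>\varepsilon$ for all these $q$, then none of them is the minimizer. This proves (B.3).

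We now apply Lemma A.1 with $J=\lceil n/k\rceil$ and $p_j=\check p(j/J)$.

(a) A space of compact type has $d\ge2$, so $k/4>2$. Integrating (B.3) gives $\mathbb E(a_j^2;\mathcal E_n)\le Cn^{-2}$ uniformly in $j$. Hence $\sum a_j^2=O_P(n^{-1})$, $\sum a_j=O_P(1)$ and $E=O_P(n^{-1})$. In particular $\max_ja_j\to0$ in probability, so the lemma applies. On the $j$th interval it gives
$$\|\check m(t)-m(t)\|\le Ca_j+O_P(n^{-1}),$$
with the last term uniform in $t$. Both claims follow from the second moment bound.

(b) Take $k=\lceil\log n\rceil$ and $\tau=Ce^8$ in (B.3). The right side is at most $n^{-2}$. A union bound over the grid gives $\max_ja_j=O_P(k/n)$. Thus $\sum a_j=O_P(1)$ and $E=O_P(k/n)$, and Lemma A.1 completes the proof. ∎

### B.5 Proof of Theorem 4.3

Write $h^2=\int(\sqrt f-\sqrt{f'})^2$ for squared Hellinger distance. If two laws have $h^2\le1/(4n)$, their $n$-fold products are within $1/2$ in total variation. By Le Cam's two-point argument, any estimator then errs by at least half the distance between the parameters, with probability at least $1/4$ under one of them.

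In the stated families the paths are constant in time, so each curve amounts to one draw from a wrapped Gaussian. Wrapping cannot increase $h$. Part (b) follows by comparing $N(0,I_d)$ with $N(0,(1+cn^{-1/2})I_d)$.

For (a), take $p=b$ and a unit vector $X\in T_bM$. Compare $m=0$ with $m=\delta U^{-1}X$, for small $\delta>0$. The two laws are $\nu=\nu_{b,I}$ and its image under the transvection $g=\operatorname{Exp}(\delta X)$. It suffices to show that $h^2\le C\delta$ in compact type, and that $h^2\le C\delta^2$ for a suitable $X$ otherwise.

Suppose $M$ is of compact type, and let $f=N/\Delta$. Let $C_1$ be a Lipschitz constant for all the $\sigma_j$. Since $g$ moves points by at most $\delta$, Lemma A.3(b) shows that both laws give mass at most $C\delta$ to $\{\sigma\le2C_1\delta\}$. Outside this set, Lemma A.3(a) gives $|\log f(g^{-1}x)-\log f(x)|\le C\delta/\sigma(x)$. Therefore
$$h^2\le C\delta+C\delta^2\int_{\sigma>2C_1\delta}\sigma^{-2}\,\mathrm d\nu\le C\delta,$$
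where the last step uses $\nu(\sigma\le\varepsilon)\le C\varepsilon$.

If $M$ is compact but not of compact type, take $X\in\mathfrak z$. Then $g\exp_bV=\exp_b(V+\delta X)$, so $h^2\le C\delta^2$.

Otherwise $M_0$ has positive dimension. Take $X$ tangent to $M_0$. The law is a product, so we may work on $M_0$. There $f(\exp_bv)=\varphi_I(v)/j(v)$, where $j$ is the Jacobian in (2.1) with $\sinh$ in place of $\sin$. The function $\log j$ is smooth and invariant under the stabilizer, so its gradient at a point of $\mathfrak a$ lies in $\mathfrak a$. This gradient is bounded, because $\log(\sinh y/y)$ has bounded derivative. As $\exp_b^{-1}$ is $1$-Lipschitz, $\|\nabla\log f(x)\|\le C\{1+\rho(b,x)\}$. The Killing field $X$ is a Jacobi field along geodesics, so it grows at most exponentially. Its flow preserves volume, and hence
$$h^2\le\delta^2\|X\sqrt f\|_{L^2}^2=\tfrac14\delta^2\,\nu\{(X\log f)^2\}\le C\delta^2.\qquad∎$$

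### B.6 Proof of Proposition 4.4

On a compact manifold, Grönwall's inequality for the geodesic flow shows that derivatives of $\exp$ up to order two at $v$ are bounded by $Ce^{C\|v\|}$. This bound has Gaussian moments of all orders, so the derivation of (B.1) remains valid.

Let $\Theta_a=\{(p,q,\Xi):\Xi\ge0,\ \operatorname{tr}\Xi\le2a\}$, which is compact. We claim that the inequality of Theorem 3.2 holds on $\Theta_a$ for some $a>0$. Otherwise there are distinct $\theta_k,\theta_k'\in\Theta_{1/k}$ with $\|\nu_{\theta_k}-\nu_{\theta_k'}\|_*\le d_\Theta(\theta_k,\theta_k')/k$. Along a subsequence both laws converge to the same point mass, and (B.1) holds with $V=0$ for some $(w,D)\ne0$. This is impossible, since linear combinations of the functions $\psi\otimes\psi'$ realize every second-order Taylor polynomial.

Next fix $j,l$, and put $\mathbb G_n=n^{-1/2}\sum_i(F_i-\mathbb EF_i)$, with $F_i$ as in Lemma A.7. For $r\ge2$, the Marcinkiewicz–Zygmund inequality and the derivative bound give
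$$\big\{\mathbb E|\mathbb G_n(s,t)-\mathbb G_n(s',t')|^r\big\}^{1/r}\le C_r\|\psi_j\|_{C^2}\|\psi_l\|_{C^2}\,(|s-s'|+|t-t'|)^{\beta/2}.$$
For $r>4/\beta$, Kolmogorov's continuity theorem gives $\mathbb E\sup|\mathbb G_n|\le C\|\psi_j\|_{C^2}\|\psi_l\|_{C^2}$. Summing with the weights yields $\mathbb EZ_n\le Cn^{-1/2}$. Since $\|\nu_{\hat\theta}-\nu_\theta\|_*\le2Z_n$, we obtain (B.2), and the rest of §B.3 applies unchanged. ∎
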